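# SLOWLY ANNEALED GLAUBER DYNAMICS: CROSSING THE ISING TRANSITION ON HIGH-DIMENSIONAL LATTICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Annealing is meant to carry a local sampler through a phase transition, into a regime where the fixed-temperature chain mixes exponentially slowly. For the Ising model this is known to work on the complete graph, where symmetry makes the problem one-dimensional. We prove it for the nearest-neighbor model on the torus $(\mathbb Z/n\mathbb Z)^d$ in every sufficiently large fixed dimension. Started from uniform spins and cooled linearly, single-site Glauber dynamics stays close to equilibrium in forward KL down to any prescribed positive temperature, using quasi-polynomially many updates. Polynomially many suffice to pass through the critical region. The proof rests on a tracking criterion valid on every graph, and on a new equilibrium result: just past the transition, deleting the largest Fortuin–Kasteleyn cluster leaves a subcritical model.

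## 1 INTRODUCTION

The hope behind annealing is that a slowly cooled chain remains in equilibrium while its target splits into separated modes. The Ising ferromagnet is the basic test. Below the critical temperature, Glauber dynamics on the $d$-dimensional torus has relaxation time $\exp(\Theta(n^{d-1}))$, so spectral gaps and log-Sobolev constants cannot explain why annealing should succeed.

Recent theory avoids these constants by using transport action (Guo et al., 2025; He et al., 2026; Anonymous, 2027) or weak Poincaré inequalities (Huang et al., 2025). He et al. (2026) proved that annealing crosses the mean-field Ising transition, and Anonymous (2027) obtained the forward-KL counterpart. Both project the chain onto the magnetization. For the Sherrington–Kirkpatrick model, annealing succeeds up to the transition (Du et al., 2026).

On lattices, the two sides of the transition have been treated separately. For $d\ge5$, mixing is polynomial up to the critical point (Bauerschmidt & Dagallier, 2024). Low-temperature results fix the temperature and supply the order in advance, through the initialization (Gheissari & Sinclair, 2023; Gheissari & Sly, 2026) or the boundary (Ganguly & Gheissari, 2026). An annealed chain must create the order itself, in the slightly supercritical regime that these results leave out. We therefore ask: *Does slow annealing cross the phase transition of a short-range lattice model?* We answer affirmatively in high dimensions, with three results.

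1. On any graph, annealing tracks the Ising path if every Fortuin–Kasteleyn (FK) cluster except the largest can be placed in a rapidly mixing subsystem by deleting other clusters (Theorem 1).
2. On high-dimensional tori, annealing tracks to any fixed temperature in quasi-polynomial time, and through the critical region in polynomial time (Theorem 2).
3. Uniformly past the transition, the largest FK cluster is large and what remains is subcritical or consists of small clusters (Theorem 3).

## 2 PRELIMINARIES

Consider a graph with vertex set $V$, $N=|V|\ge2$, and maximum degree $\Delta\ge1$. Let $P$ be its adjacency matrix divided by $\Delta$. For $\sigma\in\{\pm1\}^V$, set $H(\sigma)=\frac12\langle\sigma,P\sigma\rangle$ and $\mu_\beta\propto e^{\beta H}$. The heat-bath generator and its Dirichlet form are

$$\mathcal L_\beta f=\frac1N\sum_v\big(\mu_\beta(f\mid\sigma_{-v})-f\big),\qquad \mathcal E_\beta(f)=\frac1N\sum_v\mathbb E\,\mathrm{Var}(f\mid\sigma_{-v}).$$

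Given a target $\bar\beta>0$ and a horizon $T$, the annealed process starts from the uniform law and has generator $\mathcal L_{\bar\beta t/T}$. Its law at time $t$ is $\rho_t$.

For $D\subset V$, let $\mu_{D,\beta}$ be the model on the induced subgraph, with the same couplings and free boundary. Let $G_{D,\beta}(x,y)=\mu_{D,\beta}(\sigma_x\sigma_y)$, extended by zero outside $D$, and define the susceptibility $\chi_D(\beta)=\max_x\sum_yG_{D,\beta}(x,y)$. We omit $D$ when $D=V$.

**Definition 1 (Fast set).** A set $D$ is *$R$-fast* at $\beta$ if, under $\mu_{D,\beta}$, every $f$ satisfies $\mathrm{Var}f\le R\sum_{v\in D}\mathbb E\,\mathrm{Var}(f\mid\sigma_{-v})$.

### 2.1 FK clusters

Given $\sigma\sim\mu_\beta$, open each edge with equal endpoint spins independently with probability $1-e^{-2\beta/\Delta}$. The resulting configuration $\omega$ has the FK law $\phi_\beta$. Write $C(x)$ for the cluster of $x$ and $C_1$ for the largest cluster, with ties broken by a fixed rule. For $S\subset V$, let $D_S$ be the union of the clusters that avoid $S$.

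We use the following standard properties (Grimmett, 2006). Given $\omega$, the clusters carry independent fair signs. The law $\phi_\beta$ is stochastically increasing in $\beta$ and in the boundary wiring. Given $D_S=D$ and everything outside $D$, the configuration inside is that of the free model on $D$.

**Assumption 1 (One slow cluster, with parameters $R\ge1$ and $\eta\ge0$).** There is a random set $S$, independent of $\omega$, with the following property. For each $x\in V$, with $\phi_\beta$-probability at least $1-\eta$, either $x\in C_1$ or

$$\mathbb P\big(x\in D_S\text{ and }D_S\text{ is }R\text{-fast}\mid\omega\big)\ge1/R.$$

### 2.2 The torus

Let $\mathbb T=(\mathbb Z/n\mathbb Z)^d$ with $n\ge4$ even, so $N=n^d$. Distances and balls $B_r(x)$ refer to the sup-norm. Let $\beta_c$ be the critical point of $\mathbb Z^d$ in our normalization. As Borgs et al. (2005) do for percolation, we locate the finite-volume transition through the susceptibility. Define $\beta_*$ and $\delta_0$ by

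$$\chi(\beta_*)=\sqrt{N/d},\qquad \delta_0=N^{-0.28}.$$

## 3 SLOWLY ANNEALED ISING DYNAMICS

Section 3.1 gives a guarantee for arbitrary graphs, and Section 3.2 applies it to the torus.

### 3.1 Convergence guarantees on arbitrary graphs

**Theorem 1 (Tracking with one slow cluster).** *If Assumption 1 holds with parameters $(R,\eta)$ at every $\beta\in(0,\bar\beta]$, then, for an absolute constant $C$,*

$$\sup_{t\le T}\mathrm{KL}(\rho_t\|\mu_{\bar\beta t/T})\le N^C(1+\bar\beta)^3\Big(\frac R{\sqrt T}+\sqrt\eta\Big).$$

The largest cluster may take exponentially long to flip. This does no harm, because cooling only requires the relaxation of even functions, for which the sign of one cluster can be held fixed. The proof is in Appendix B.

**Remark 1 (Relation to weak Poincaré inequalities).** Passing from a weak Poincaré inequality to annealing follows Huang et al. (2025) and He et al. (2026). Galanis & Štefankovič (2026) obtain such inequalities within a phase by exchanging disagreement components of logarithmic size. Near the transition our clusters have polynomial size, and we flip them inside a random subsystem.

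### 3.2 Application: high-dimensional tori

**Algorithm.** Draw uniform spins and run a rate-one Poisson clock on $[0,T]$. At a ring at time $t$, resample a uniformly chosen spin from its conditional law under $\mu_{\bar\beta t/T}$. This simulates the annealed process exactly, with $T$ expected updates.

**Theorem 2 (Annealing across the transition).** *There is $d_0$ such that, for every $d\ge d_0$, even $n\ge4$ and $\varepsilon\in(0,1)$,*

$$\sup_{t\le T}\mathrm{KL}(\rho_t\|\mu_{\bar\beta t/T})\le\varepsilon$$

*holds on $\mathbb T$ in each of the following cases.*

*(a) The target $\bar\beta$ is arbitrary and $T\ge\exp\big(\log^C(N/\varepsilon)\big)$, where $C=C(d,\bar\beta)$.*

*(b) We have $\bar\beta\le\beta_*+(2\log N)^{-4}$, $\varepsilon\ge1/N$, $n\ge n_0(d)$, and $T\ge N^C$, where $C$ is absolute.*

The main equilibrium input is the following.

**Theorem 3 (Removing the largest cluster).** *Let $d\ge d_0$ and $n\ge n_0(d,\bar\beta)$, and let $\log^2N\le L\le n^{1/10}$. Suppose $\beta=\beta_*+\delta\le\bar\beta$ with $\delta\ge\delta_0$. For some $c=c(d)>0$, with $\phi_\beta$-probability at least $1-e^{-cL}$:*

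*(i) $|C_1|\ge cN\sqrt{\min(\delta,1)}$;*

*(ii) if $\delta\le L^{-2}$, then $\chi_{\mathbb T\setminus C_1}(\beta)\le1/\delta$;*

*(iii) if $\delta\ge L^{-2}$, then every other cluster has diameter at most $L^7$.*

The mechanism behind (ii) is a gap between two scales. Deleting an evenly spread set whose density is a large multiple of $\delta$ already makes the model subcritical, while the largest cluster has density at least of order $\sqrt\delta$. Part (i) also shows that the polynomial range in Theorem 2(b) reaches clusters of size $N/\mathrm{polylog}\,N$.

**Remark 2 (Comparison with mean-field annealing).** On the complete graph, He et al. (2026) and Anonymous (2027, Theorem 2) obtain $O(N^5\bar\beta^2/\varepsilon)$ updates by constructing a flux on a one-dimensional quotient. The torus has no such quotient. Theorem 2 uses the same algorithm, schedule and initialization.

**Remark 3 (Comparison with fixed-temperature dynamics).** Gheissari & Sinclair (2023) prove quasi-polynomial convergence from a random ground state for fixed $\beta>\beta_c$ and $d\ge3$. Their constants depend on $\beta-\beta_c$. Theorem 2 starts from disorder and is uniform across the transition, at the price of requiring large $d$.

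## 4 CONCLUSION AND DISCUSSION

Slow annealing crosses the Ising transition on high-dimensional lattices, because at each temperature at most one FK cluster is hard to flip. Two limitations remain. The bound in Theorem 2(a) is quasi-polynomial, and the loss comes only from our crude treatment of the small clusters in Theorem 3(iii). The threshold $d_0$ is large and unoptimized, and the argument does not reach $d=3$.

## REFERENCES

M. Aizenman. Geometric analysis of $\phi^4$ fields and Ising models. *Commun. Math. Phys.* 86, 1982.

M. Aizenman, D. Barsky, R. Fernández. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.* 47, 1987.

M. Aizenman, H. Duminil-Copin, V. Sidoravicius. Random currents and continuity of Ising model's spontaneous magnetization. *Commun. Math. Phys.* 334, 2015.

M. Aizenman, R. Graham. On the renormalized coupling constant and the susceptibility in $\phi^4_4$ field theory and the Ising model in four dimensions. *Nucl. Phys. B* 225, 1983.

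M. Aizenman, G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Stat. Phys.* 63, 1991.

Anonymous. Slowly annealed jump processes: Theory and applications to MDM fine-tuning. ICLR submission, 2027.

R. Bauerschmidt, B. Dagallier. Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.* 77, 2024.

T. Bodineau. Slab percolation for the Ising model. *Probab. Theory Relat. Fields* 132, 2005.

C. Borgs, J. Chayes, R. van der Hofstad, G. Slade, J. Spencer. Random subgraphs of finite graphs I. *Random Struct. Algorithms* 27, 2005.

H. Du, B. Huang, S. Mohanty, A. Rajaraman. Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717, 2026.

J. Fröhlich, B. Simon, T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. *Commun. Math. Phys.* 50, 1976.

A. Galanis, D. Štefankovič. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416, 2026.

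S. Ganguly, R. Gheissari. Polynomial mixing for 2D Ising with plus boundary conditions. arXiv:2611.31180, 2026.

R. Gheissari, A. Sinclair. Low-temperature Ising dynamics with random initializations. *Ann. Appl. Probab.* 33, 2023.

R. Gheissari, A. Sly. Rapid phase ordering of Ising dynamics on $\mathbb Z^2$. arXiv:2605.08052, 2026.

J. Ginibre. General formulation of Griffiths' inequalities. *Commun. Math. Phys.* 16, 1970.

G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

H. Guo, M. Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. *Ann. Appl. Probab.* 28, 2018.

W. Guo, M. Tao, Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*, 2025.

Y. He, T. Jiang, Z. Lei, S. Wang, C. Zhang. Understanding simulated annealing: From weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877, 2026.

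G. Hegerfeldt. Correlation inequalities for Ising ferromagnets with symmetries. *Commun. Math. Phys.* 57, 1977.

B. Huang, S. Mohanty, A. Rajaraman, D. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*, 2025.

J. Lebowitz. Coexistence of phases in Ising ferromagnets. *J. Stat. Phys.* 16, 1977.

J. Lebowitz, C.-E. Pfister. Surface tension and phase coexistence. *Phys. Rev. Lett.* 46, 1981.

E. Lieb. A refinement of Simon's correlation inequality. *Commun. Math. Phys.* 77, 1980.

A. Messager, S. Miracle-Solé. Correlation functions and boundary conditions in the Ising ferromagnet. *J. Stat. Phys.* 17, 1977.

A. Pisztora. Surface order large deviations for Ising, Potts and percolation models. *Probab. Theory Relat. Fields* 104, 1996.

B. Ráth. A short proof of the phase transition for the vacant set of random interlacements. *Electron. Commun. Probab.* 20, 2015.

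M. Ullrich. Swendsen–Wang is faster than single-bond dynamics. *SIAM J. Discrete Math.* 28, 2014.

## A USEFUL FACTS

Matrix inequalities are entrywise, and $\mathbf e_x$ is the indicator of $x$. For a symmetric coupling matrix $J$, let $G$ be the two-point matrix of the law proportional to $e^{\langle\sigma,J\sigma\rangle/2}$. Define $G'$ from $J'$ in the same way.

On the torus, $c$ and $C$ depend only on $d$ unless stated otherwise, $d\ge200$, and $n$ is large. Put $\kappa(\beta)=(G_\beta PG_\beta)(0,0)$. Let $g$ equal $(I-P)^{-1}$ on mean-zero functions and vanish on constants. We use two standard random-walk estimates:

$$|g(x,y)|\le C(1+|x-y|)^{2-d},\qquad \frac1N\sum_{k\ne0}(1-\hat P(k))^{-4}\le C_0.\tag{1}$$

Here $C_0$ is absolute. Indeed, for $d\ge9$ the sum converges as $n\to\infty$ to a finite integral, which is nonincreasing in $d$ by Jensen's inequality.

**Fact 1 (Ginibre, 1970; Lebowitz, 1977).** If $|J'|\le J$, then $|G'|\le G$ and

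$$G(u,v)-G'(u,v)\ge|G(x,v)G'(x,u)-G(x,u)G'(x,v)|.$$

**Fact 2 (Simon–Lieb inequality; Lieb, 1980).** If $0\le J'\le J$, then $G\le G'+G'(J-J')G$.

*Proof of this form.* Split the edges into parallel families $E'$ and $E''$, with couplings $J'$ and $J-J'$. Consider a current $\mathbf n$ on $E'\cup E''$ with sources $x,y$, and a sourceless current $\mathbf n'$ on $E'$. By the switching lemma (Aizenman et al., 2015, Lemma 2.2), $G(x,y)-G'(x,y)$ is the normalized weight of pairs for which $\mathbf n+\mathbf n'$ does not connect $x$ to $y$ within $E'$. Such a pair has an edge $uv\in E''$ with $\mathbf n_{uv}\ge1$ and $u$ connected to $x$ within $E'$. Lower $\mathbf n_{uv}$ by one, which costs a factor at most $(J-J')_{uv}$, and switch the sources $x,u$. This bounds the contribution of $(u,v)$ by $G'(x,u)(J-J')_{uv}G(v,y)$. □

For $J\ge0$, define $U_4$ by $\mathrm{Cov}(\sigma_x\sigma_y,\sigma_u\sigma_v)=G_{xu}G_{yv}+G_{xv}G_{yu}+U_4(x,y,u,v)$.

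**Fact 3 (Tree bound; Aizenman, 1982).** We have $|U_4(x,y,u,v)|\le2\sum_zG_{xz}G_{yz}G_{uz}G_{vz}$. Hence the derivative of $G$ in a symmetric coupling direction $W\ge0$ is at least

$$GWG-G\,\mathrm{diag}(GWG)\,G.$$

**Fact 4 (Aizenman & Graham, 1983).** For an absolute $C$,

$$|U_4(x,y,u,v)|\le C\sum_{w,z}J_{wz}\mathrm{Cov}(\sigma_x\sigma_y,\sigma_w\sigma_z)G_{uz}G_{vz}+CG_{xy}(G_{xu}G_{xv}+G_{yu}G_{yv}).$$

On the torus, summing over $y,u,v$ against $P_{uv}$ gives $\chi'\ge\chi^2-C\kappa(\beta\chi'+\chi)$.

**Fact 5 (Gaussian domination; Fröhlich et al., 1976).** On the torus, $\mu_\beta(e^{\langle f,\sigma\rangle})\le e^{\langle f,gf\rangle/(2\beta)}$ whenever $\sum_xf(x)=0$. In particular, $0\le\hat G_\beta(k)\le[\beta(1-\hat P(k))]^{-1}$ for $k\ne0$.

**Fact 6 (Messager & Miracle-Solé, 1977; Hegerfeldt, 1977).** Suppose a reflection $\vartheta$ preserves $J\ge0$ and exchanges two halves of $V$. If $J_{xy}\ge J_{x,\vartheta y}$ for distinct $x,y$ in one half, then $G(x,y)\ge G(x,\vartheta y)$ for all $x,y$ in that half. Consequently, for torus couplings $\beta P_{xy}+a$ with $a\ge0$, the function $G(0,x)$ is nonincreasing in each $|x_i|\in[0,n/2]$.

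**Fact 7 (Bauerschmidt & Dagallier, 2024, Theorem 1.1).** Every $D$ is $R$-fast at $\beta$ with $\log R\le C\big(1+\int_0^\beta\chi_D(b)\,db\big)$, where $C$ is absolute. This is the Poincaré inequality implied by their log-Sobolev bound, after comparing flip rates with heat-bath rates.

**Fact 8 (Guo & Jerrum, 2018; Ullrich, 2014).** On every graph and at every temperature, the Ising Swendsen–Wang chain has spectral gap at least $N^{-C}$, where $C$ is absolute. Equivalently, $\mathrm{Var}f\le N^C\,\mathbb E\,\mathrm{Var}(f(\sigma)\mid\omega)$.

**Fact 9 (Fixed noncritical temperatures).** For $\beta<\beta_c$, the torus susceptibility is bounded in $n$ (Aizenman et al., 1987, with Fact 2). For $\beta>\beta_c$ and large $\ell$, the FK model on $B_{3\ell}$ with any boundary condition has two distinct clusters of diameter at least $\ell$ with probability at most $e^{-c(\beta)\ell}$ (Pisztora, 1996, Theorem 3.1; Bodineau, 2005).

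**Lemma 1 (Torus estimates).** *For $d\ge d_0$, the following hold.*

*(a) We have $0.9\le\beta_*\le1.1$. On $[0,\beta_*]$, $\kappa\le10^{-3}$ and $0.999\le\chi'/\chi^2\le1$. In particular, $\int_0^{\beta_*}\chi\le\log N$.*

*(b) For $0\le\delta\le1/2$, $\chi(\beta_*+\delta)\ge c\delta N$.*

*(c) For $\beta\in[1/2,\beta_*]$ and $G=G_\beta$,*

$$\|G\mathbf e_x\|_2\le C,\qquad\langle G\mathbf e_x,gG\mathbf e_x\rangle\le C,\qquad\sum_y|G(x,y)-\chi/N|\le n^3.$$

*(d) For $\beta\ge1/2$, $u>0$ and any $f:\mathbb T\to\mathbb R$,*

$$\phi_\beta\Big(\text{some cluster }K\text{ has }\Big|\langle f,1_K\rangle-\tfrac{|K|}N\textstyle\sum_xf(x)\Big|\ge u\Big)\le2e^{-u^2/(4\langle f,gf\rangle)}.$$

*(e) If $\beta\le2$, $X\ge1$ and $\chi_D(\beta)\le X$, then $\sum_{y:|y-x|\ge r}G_{D,\beta}(x,y)\le2Xe^{-cr/X}$.*

*Proof.* (a) Fact 2 gives $\chi'\le\chi^2$. Since $\chi(0)=1$, this forces $\beta_*\ge0.9$. We have $N^{-1}\sum_k\hat P(k)^2=1/(2d)$, so Fact 5, (1) and Cauchy–Schwarz give

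$$\kappa\le\chi^2/N+\beta^{-2}\sqrt{C_0/(2d)}.\tag{2}$$

At $\beta_*$ this is at most $10^{-3}$ for large $d$, and $\kappa$ increases with $\beta$. Fact 3 gives $\chi'\ge(1-\kappa)\chi^2$. The remaining claims follow by integration.

(b) For $\beta\ge\beta_*$ we have $\chi^2/N\ge1/d$, so (2) gives $1+\kappa\le C\chi^2/N$. Fact 4 then yields $\chi'\ge cN(1-C\chi/N)$ for $\beta\le2$. Integrate.

(c) The first two bounds follow from Fact 5 and (1). For the third, let $f$ be the uniform probability vector on $\prod_i\{0,\dots,|y_i|\}$. By Facts 6 and 5,

$$G(0,y)\le\langle f,Gf\rangle\le\chi/N+Cn^2\prod_i(1+|y_i|)^{-1}.$$

The function $G(0,\cdot)-\chi/N$ sums to zero, so its $\ell^1$ norm is at most $Cn^2\log^dn\le n^3$.

(d) Center $f$. Then $\mu_\beta(e^{s\langle f,\sigma\rangle})=\phi_\beta\big(\prod_K\cosh(s\langle f,1_K\rangle)\big)$. On the event in question the product is at least $e^{su}/2$. Apply Fact 5 and optimize over $s>0$.

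(e) Let $F(r)$ be the maximum of the sum over $x$. For each $x$, some integer $j\le4X$ has $\sum_{|u-x|=j}G_{D,\beta}(x,u)\le1/4$. Apply Fact 2 with $J'$ the couplings inside $D\cap B_j(x)$. This gives $F(r)\le\frac12F(r-5X)$ for $r\ge5X$. Iterate, using $F\le X$. □

## B PROOF OF THEOREM 1

**A variance bound for even functions.** Let $f$ be even with values in $[0,1]$. Let $\nabla_xf$ be its change when all spins of $C(x)$ are flipped. Given $\omega$, fixing the sign of $C_1$ does not alter the law of $f$. The Efron–Stein inequality for the other signs gives

$$\mathbb E\,\mathrm{Var}(f\mid\omega)\le\sum_x\mathbb E[(\nabla_xf)^2;\,x\notin C_1].$$

Fix $S$, and let $\mathcal F$ be generated by $D_S$ and the spins outside it. If $x\in D_S$, flipping $C(x)$ preserves the conditional law given $\mathcal F$. If $D_S$ is also $R$-fast, then

$$\mathbb E[(\nabla_xf)^2\mid\mathcal F]\le4\,\mathrm{Var}(f\mid\mathcal F)\le4R\sum_{v\in D_S}\mathbb E[\mathrm{Var}(f\mid\mathcal F,\sigma_{-v})\mid\mathcal F].$$

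Extra conditioning reduces expected variance, so the right side has mean at most $4RN\mathcal E_\beta(f)$. Average over $S$ and use Assumption 1 to obtain

$$\mathbb E[(\nabla_xf)^2;\,x\notin C_1]\le4R^2N\mathcal E_\beta(f)+\eta.$$

By Fact 8, $\mathrm{Var}f\le N^C(R^2\mathcal E_\beta(f)+\eta)$.

Now $H$ is even and $|H|\le N/2$. Replacing a function by its even part preserves its covariance with $H$ and does not increase $\mathcal E_\beta$. Thus every $f$ with values in $[0,1]$ satisfies

$$|\mathrm{Cov}_\beta(H,f)|\le N^C\Big(R\sqrt{\mathcal E_\beta(f)}+\sqrt\eta\Big).\tag{3}$$

**Tracking.** Fix $t_*\le T$ and a set $A$ of configurations. Let $u_t(\sigma)$ be the probability of being in $A$ at time $t_*$ when starting from $\sigma$ at time $t$. With $\beta=\bar\beta t/T$, the backward equation $\partial_tu_t=-\mathcal L_\beta u_t$ gives

$$\frac d{dt}\mu_\beta(u_t)=\frac{\bar\beta}T\mathrm{Cov}_\beta(H,u_t),\qquad \frac d{dt}\mu_\beta(u_t^2)=2\mathcal E_\beta(u_t)+\frac{\bar\beta}T\mathrm{Cov}_\beta(H,u_t^2).$$

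The second identity implies $\int_0^{t_*}\mathcal E_\beta(u_t)\,dt\le1+\bar\beta N$. Integrate the first, using (3), Cauchy–Schwarz and $\mu_0(u_0)=\rho_{t_*}(A)$:

$$|\mu_{\bar\beta t_*/T}(A)-\rho_{t_*}(A)|\le\bar\beta N^C\Big(R\sqrt{(1+\bar\beta N)/T}+\sqrt\eta\Big).$$

Finally, $z\log z-z+1\le|z-1|\max(1,\log z)$ and $\min_\sigma\mu_\beta(\sigma)\ge e^{-N(1+\bar\beta)}$. Hence forward KL is at most $2N(1+\bar\beta)$ times the total variation distance. □

## C PROOF OF THEOREM 2

### C.1 Main argument

Call $D$ *tame* at $\beta$ if $\int_0^\beta\chi_D\le25\log N$. By Fact 7, tame sets are $N^C$-fast with $C$ absolute. The following two lemmas supply tame sets.

For $\delta\in[\delta_0,10^{-4}]$, set $\beta_1=\beta_*-1000\delta$, $G_1=G_{\beta_1}$ and $\chi_1=\chi(\beta_1)$. Lemma 1(a) gives

$$999\delta\le1/\chi_1\le1001\delta.\tag{4}$$

**Lemma 2 (Deleting an evenly spread set).** *Let $K$ and $D$ be disjoint, and let $a\ge1$. If $G_11_K\le2a$ everywhere and $G_11_K\ge a$ on $D$, then $\chi_D(\beta_*+\delta)\le1/\delta$. In particular, $D$ is tame at every $\beta\le\beta_*+\delta$.*

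**Lemma 3 (Small total correlation).** *If $\beta_*\le\beta\le\beta_*+\delta_0$ and $\sum_{x,y}G_{D,\beta}(x,y)\le N^{1.49}$, then $D$ is tame at $\beta$.*

Set $L=\log^2(N/\varepsilon)$ in part (a) of the theorem and $L=(2\log N)^2$ in part (b). If $n$ is bounded or $L>n^{1/10}$, then the whole torus is $\exp(L^C)$-fast, by Fact 7 and $\chi\le N$. Part (a) then follows from Theorem 1 with $S=\emptyset$ and $\eta=0$.

Otherwise, we verify Assumption 1 with $\eta=e^{-cL}$ in four ranges.

**Before the transition: $\beta\le\beta_*$.** The torus is tame by Lemma 1(a). Take $S=\emptyset$.

**Through the transition: $\beta_*<\beta\le\beta_*+\delta_0$.** Put $m=N^{0.74}$ and take $\delta=\delta_0$ in Lemma 2. By Lemma 1(c), $G_11_K$ differs from $\chi_1|K|/N$ by at most $n^3$. If $|K|\ge m$, then $\chi_1|K|/N\ge cN^{0.02}\gg n^3$. Therefore

$$|K|\ge m\quad\Longrightarrow\quad\mathbb T\setminus K\text{ is tame}.\tag{5}$$

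If $x\notin C_1$ and $|C(x)|>m$, then $|C_1|>m$. By (5), a uniformly chosen singleton $S$ succeeds with probability at least $1/N$.

For smaller clusters, include each vertex in $S$ independently with probability $1-e^{-1/m}$. We claim that $D_S$ is tame with probability at least $1-N^3e^{-L}$.

Write $K=\mathbb T\setminus D_S$, and put $v_A=\min(|A|/m,1)$ for each cluster $A$. Given $\omega$, the clusters meet $S$ independently, with probabilities at least $v_A/2$. If $|K|<m$, then $\sum_{A\subset K}v_A<1$. The exponential Markov inequality gives

$$\mathbb P(|K|<m\mid\omega)\le\exp\Big(1-\tfrac14\sum_Av_A^2\Big).$$

Also, all clusters larger than $Lm$ meet $S$, except with probability $Ne^{-L}$. So, outside an event of probability $(N+e)e^{-L}$, the inequality $|K|<m$ implies $\sum_Av_A^2\le4L$ and

$$Y:=\sum_{A\subset D_S}|A|^2\le(Lm)^2\sum_Av_A^2\le4L^3m^2\le\tfrac12N^{1.49}.$$

If $D_S$ is not tame, then $|K|<m$ by (5). Moreover, Lemma 3 gives $\mathbb E[Y\mid S,D_S]=\sum_{x,y}G_{D_S,\beta}(x,y)>N^{1.49}$. Since $Y\le N^2$, the conditional probability that $Y>\frac12N^{1.49}$ is then at least $1/N$. This proves the claim.

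By Markov's inequality, $\mathbb P(D_S\text{ is not tame}\mid\omega)\le0.1$ except with probability $e^{-cL}$. A cluster of size at most $m$ avoids $S$ with probability at least $1/e$. An equal mixture of our two choices of $S$ therefore verifies Assumption 1 with $R=N^C$.

**Just past the transition: $\delta_0\le\beta-\beta_*\le L^{-2}$.** By Theorem 3(ii) and Lemma 1(a), the set $\mathbb T\setminus C_1$ is tame except with probability $e^{-cL}$. A uniform singleton $S$ gives $R=N^C$.

**Low temperature: $\beta-\beta_*\ge L^{-2}$.** Take $S=\mathbb T\setminus B_{L^7}(o)$ with $o$ uniform. On the event in Theorem 3(iii), every $x\notin C_1$ belongs to $D_S$ when $o=x$. Since $\chi_{D_S}\le|D_S|\le(3L^7)^d$, Fact 7 gives $R=\exp(L^C)$ with $C=C(d,\bar\beta)$.

**Completion of the argument.** Theorem 1 now proves (a). In (b) the last range is not needed, so $R=N^C$ with $C$ absolute. □

### C.2 Proof of Lemma 2

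In the spirit of Aizenman & Grimmett (1991), we compare a local weakening of the couplings with a change of temperature. Write $G=G_1$ and set

$$\gamma=\frac1{100},\qquad w=\frac\gamma a1_K,\qquad W_{uv}=P_{uv}(w_u+w_v).$$

For $s\in[0,1]$, let $\Gamma_s$ be the two-point matrix for the couplings $\beta_1P-sW\ge0$. Since $G$ commutes with $P$, we have $GW1=Gw+PGw$. Thus $GW1\le4\gamma$ everywhere, and $GW1\ge\gamma$ on $D$.

Facts 1 and 2 give $0\le G-\Gamma_s\le GWG$. Hence

$$GWG-\Gamma_sW\Gamma_s=(G-\Gamma_s)WG+\Gamma_sW(G-\Gamma_s)\le2GWGWG.$$

By Fact 3,

$$-\partial_s\Gamma_s\ge GWG-2GWGWG-G\,\mathrm{diag}(GWG)\,G.$$

Sum over the row of a vertex $x\in D$. The first two terms contribute at least $\chi_1\gamma(1-8\gamma)$.

For the last term, $(GWG)(z,z)=(k*w)(z)$, where $k(z)=2G(0,z)(PG)(0,z)$ is nonnegative and has sum $2\kappa$. The corresponding row sum is $\chi_1(k*Gw)(x)\le4\kappa\gamma\chi_1$.

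The row sum of $\Gamma_s$ therefore decreases at rate at least $\gamma\chi_1/2$. Since $W$ vanishes on edges inside $D$, Fact 1 gives $\chi_D(\beta_1)\le0.995\chi_1$.

It remains to raise $\beta_1$ by $1001\delta$. Fact 2 and (4) yield

$$\frac1{\chi_D(\beta_*+\delta)}\ge\frac1{\chi_D(\beta_1)}-1001\delta\ge(1.005\cdot999-1001)\delta\ge\delta.$$

Tameness follows from Lemma 1(a) and monotonicity. □

### C.3 Proof of Lemma 3

Take $\delta=\delta_0$ in (4). For $b\in[\beta_*,\beta]$, let $\Gamma=G_{D,b}$, and let $\lambda=\lambda(b)$ be its largest eigenvalue. By Facts 1 and 2,

$$\Gamma\le G_1+Q\Gamma,\qquad Q=1001\delta_0G_1P.\tag{6}$$

By Lemma 1(c), $Q=\frac\tau N11^\top+Q'$, where $\tau\le2$ and $Q'$ has norm $o(1)$ on both $\ell^\infty$ and $\ell^2$.

Taking row sums in (6) gives

$$\chi_D(b)\le2\chi_1+\frac4N\langle1,\Gamma1\rangle\le2\chi_1+4\min(\lambda,N^{0.49}).\tag{7}$$

Next, $\|Q\Gamma\mathbf e_z\|_2\le2\chi_D(b)N^{-1/2}+o(1)\|\Gamma\mathbf e_z\|_2$. Together with (6), (7) and Lemma 1(c), this shows that $\|\Gamma\mathbf e_z\|_2\le C$, and then that $\|Q\Gamma\mathbf e_z\|_2=o(1)$. Using (6) again,

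$$\max_z(\Gamma P\Gamma)(z,z)\le\kappa(\beta_1)+o(1)\le\frac1{20}.$$

Let $\psi\ge0$ be a unit eigenvector for $\lambda$. Fact 2 with $J'=0$ gives $\lambda\le1+b\lambda\langle\psi,P\psi\rangle$. If $\lambda\ge2$, it follows that $\langle\psi,P\psi\rangle\ge1/4$.

The function $\lambda$ is Lipschitz and nondecreasing. At almost every $b$ with $\lambda\ge2$, Fact 3 gives

$$\lambda'\ge\langle\psi,(\partial_b\Gamma)\psi\rangle\ge\lambda^2\Big(\frac14-\frac1{20}\Big)=\frac{\lambda^2}5.$$

Since $\lambda\le N$, we obtain $\int_{\beta_*}^\beta\lambda\le2\delta_0+5\log N$. Now (7), (4) and Lemma 1(a) show that $D$ is tame. □

## D PROOF OF THEOREM 3

This proof uses only Appendix A and Lemma 2.

### D.1 Size of the largest cluster

We show that a small penalty on the magnetization cannot destroy the order. Using Fact 1 to differentiate a ratio of partition functions is an idea of Lebowitz & Pfister (1981).

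By monotonicity, assume $\delta\le1/2$. On the interval $I=[\beta_*+\delta/2,\beta]$, Lemma 1(b) gives $\chi/N\ge\theta^2$, where $\theta^2=c\delta$. Let $M=\sum_x\sigma_x$ and $a=L/(\theta N)^2$. For $b\in I$, define

$$\mu_b^\pm\propto\mu_be^{\pm aM^2},\qquad m_\pm^2=\frac{\mu_b^\pm(M^2)}{N^2},\qquad F(b)=\log\frac{\mu_b(e^{aM^2})}{\mu_b(e^{-aM^2})}.$$

Convexity of $s\mapsto\log\mu_b(e^{sM^2})$ gives

$$m_+\ge\theta,\qquad L\le F\le2Lm_+^2/\theta^2.\tag{8}$$

Write $G^\pm(y)=\mu_b^\pm(\sigma_0\sigma_y)$, and let $\zeta$ be the value of $G^+-G^-$ at a neighbor of $0$. By symmetry, $F'=N\zeta/2$. The couplings are $bP_{xy}\pm2a$, so Fact 1 applies to this pair of measures.

Suppose that $m_-^2<m_+^2/2$ throughout $I$. Then the average of $G^+-G^-$ exceeds $m_+^2/2$. Vertices with $G^->\frac34G^+$ contribute at most $m_+^2/4$ to this average. Those with $G^+<m_+^2/10$ contribute at most $m_+^2/5$. Hence some $y$ satisfies

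$$G^+(y)\ge m_+^2/10,\qquad G^-(y)\le\tfrac34G^+(y).$$

Follow a shortest lattice path from $0$ to $y$. By Fact 6, $G^+\ge m_+^2/10$ along it. By Fact 1, each step changes $G^-/G^+$ by at most $100\zeta/m_+^4$. This ratio falls by at least $1/4$ in at most $dn$ steps, so $\zeta\ge cm_+^4/n$. With (8), this gives

$$(\log F)'\ge\frac{cN\theta^4}{nL}.$$

Thus $\log F$ increases across $I$ by at least $cN\delta^3/(nL)\ge N^{0.1}$. But (8) bounds the increase by $\log(2/\theta^2)$, a contradiction.

Consequently, some $b\in I$ has $m_-^2\ge\theta^2/2$. For this $b$ we have $\mu_b^-(M^2\ge\theta^2N^2/4)\ge\theta^2/4$, and so

$$\mu_b(e^{-aM^2})\le4\theta^{-2}e^{-L/4}.$$

Now suppose all clusters of $\omega$ have size at most $s=\theta N/4$. Flipping them one by one, in a fixed order, takes $M$ to $-M$ and must visit $[-s,s]$. Each intermediate sign vector is uniform, so $\mathbb P(|M|\le s\mid\omega)\ge1/(N+1)$. Since $as^2=L/16$,

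$$\phi_b(|C_1|\le\theta N/4)\le4(N+1)\theta^{-2}e^{-3L/16}\le e^{-cL}.$$

The event is decreasing and $b\le\beta$, which proves (i). □

### D.2 The complement is subcritical

On the event in (i), the quantity $u=\chi_1|C_1|/N$ satisfies $u\ge c/\sqrt\delta\ge cL$, by (4). Apply Lemma 1(c,d) with $f=G_1\mathbf e_x$ and take a union bound over $x$. Except with probability $e^{-cL}$, we get $\frac34u\le G_11_{C_1}\le\frac54u$ everywhere. Lemma 2 with $a=\frac34u$ proves (ii). □

### D.3 The other clusters are small

Let $\theta$ now denote the density bound in (i), so that $\theta^2=c\min(\delta,1)$. Fix a large integer $\ell_0=\ell_0(d)$. We will choose an integer $\ell$ with

$$\max(\ell_0,\delta^{-2})\le\ell\le L^4+1,$$

so that $\theta^2\ge c/\sqrt\ell$. We will also choose a probability vector $h$ on $B_\ell(0)$, with translates $h_y$. Call $z$ *regular for $K$* if

$$\Big|\langle h_y,1_K\rangle-\frac{|K|}N\Big|\le\frac{|K|}{4N}\qquad\text{for all }y\in B_{3\ell}(z).$$

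Our choices will have two properties.

**(P1)** $\langle h,gh\rangle\le C/\ell$.

**(P2)** Fix $j$ points at mutual distance at least $16\ell$. Consider the event that $|C_1|\ge\theta N$, every one of these points $z$ is regular for $C_1$, and each lies in a cluster other than $C_1$ that leaves $B_\ell(z)$. This event has probability at most $Ne^{-j\ell^{1/3}}$.

**The case $\delta\le\ell_0^{-1/2}$.** Take $\ell=\lceil\delta^{-2}\rceil$, and let $h$ be the normalized restriction of $G_1(0,\cdot)$ to $B_\ell(0)$. By Lemma 1(e), the discarded mass is at most $1$. Lemma 1(c), (1) and (4) then give (P1).

Suppose $|K|\ge\theta N$ and $z$ is regular for $K$. Put $K'=K\cap B_{2\ell}(z)$, $D'=B_\ell(z)\setminus K$, and $u=\chi_1|K|/N\ge c/\sqrt\delta$. Then $G_11_{K'}\ge\frac34u-1$ on $D'$, and $G_11_{K'}\le\frac54u+1$ everywhere. For large $\ell_0$, Lemma 2 gives $\chi_{D'}(\beta)\le1/\delta$.

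Fix a vertex $o$. Condition on $C(o)=K$ and on all edges not touching $D'$. Wiring the rest of $\mathbb T\setminus K$ into one vertex can only increase the probability that $z\in D'$ connects to the outside of $B_\ell(z)$. By Fact 2 and Lemma 1(e), this probability is at most

$$\beta\sum_{y:|y-z|=\ell}G_{D',\beta}(z,y)\le C\delta^{-1}e^{-c\delta\ell}\le e^{-\ell^{1/3}}.$$

Multiply over the $j$ boxes and sum over $o$ to obtain (P2).

**The case $\delta>\ell_0^{-1/2}$.** Let $h$ be uniform on $B_\ell(0)$. Then (P1) follows from (1).

By Fact 9, $\liminf_n\beta_*\ge\beta_c$. So for large $n$, $\beta$ lies in a fixed compact subset of $(\beta_c,\infty)$. At each point of this set, choose $\ell\ge\ell_0$ for which the probability in Fact 9 is strictly below $e^{-\ell^{1/3}}$. This finite-volume inequality persists in a neighborhood of the point, so finitely many values of $\ell$ suffice.

On the event in (P2), $C_1$ meets each $B_\ell(z)$ and leaves $B_{3\ell}(z)$. Each $B_{3\ell}(z)$ therefore contains two distinct clusters of diameter at least $\ell$. Uniformity in the boundary condition gives (P2).

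**Completion of the argument.** We use a hierarchical selection of points, as in Ráth (2015). Put $r_i=12\cdot4^i\ell$. A level-$0$ pattern rooted at $x$ is $\{x\}$. A level-$i$ pattern rooted at $x$ is the union of two level-$(i-1)$ patterns, one rooted at $x$ and the other rooted at distance $r_i$ from $x$.

A level-$i$ pattern lies within distance $4r_i/3$ of its root, so its two halves are at distance at least $r_i/3$. The number of level-$k$ patterns is at most

$$N\prod_{i=1}^k(3r_i)^{d2^{k-i}}\le N\ell^{C2^k}.$$

By induction, every connected set of diameter greater than $2r_k$ contains a level-$k$ pattern rooted at each of its points.

Choose $k$ with $L\le2^k<2L$, and put $j=2^{k-1}$. Then $2r_k\le L^7$. Suppose $|C_1|\ge\theta N$ and another cluster has diameter greater than $L^7$. That cluster contains a level-$k$ pattern, which has either $j$ regular points or $j$ irregular points. Property (P2) controls the first alternative.

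In the second alternative, there are witnesses $y_i\in B_{3\ell}(z_i)$ and signs $s_i$ such that $f=\sum_{i=1}^js_ih_{y_i}$ satisfies

$$\langle f,1_{C_1}\rangle-\frac{|C_1|}N\sum_xf(x)\ge\frac{j\theta}4.$$

Each point of the pattern is separated from $2^{i-1}$ others at level $i$, and the corresponding supports are at distance at least $r_i/6$. By (P1) and (1),

$$\langle f,gf\rangle\le\frac{Cj}\ell+Cj\sum_{i\ge1}2^ir_i^{2-d}\le\frac{Cj}\ell.$$

For each fixed choice of witnesses and signs, Lemma 1(d) bounds the probability by $2e^{-cj\sqrt\ell}$.

A union bound over patterns, subsets, witnesses and signs gives

$$N^2\ell^{Cj}\Big(e^{-j\ell^{1/3}}+2e^{-cj\sqrt\ell}\Big)\le N^2e^{-L},$$

provided $\ell_0$ is large. Together with (i), this proves (iii). □
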